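\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rw}{\mathsf{rw}}

\title{A Short and Tight Analysis of Bidder-Dependent Cost Multipliers\\ in Autobidding Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit ad auctions in which welfare is value minus user cost, and value maximizers bid uniformly, with multipliers at least $1$, under return-on-investment (ROI) constraints. Deng, Mao, Mirrokni, Zhang, and Zuo showed that cost multipliers tuned to the instance secure $1/2$ of the optimal welfare when chosen per auction, and $1/4$ when chosen per bidder. We give a short proof of the second and harder result, by summing a single inequality over auctions. A few more lines and a two-bidder example show that the price of anarchy of their bidder-dependent mechanism is exactly $1/3$.
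\end{abstract}

\section{Introduction}

Many online advertisers leave their bidding to an automated agent, which buys as much value as it can while meeting a return-on-investment (ROI) target. Such {\em value maximizers} may overpay in one auction and make up for it in another, so truthful auctions need not be efficient. Still, the second-price auction keeps half of the optimal welfare~\citep{aggarwal2019}.

\paragraph{User Costs}
An ad also imposes a cost on the user who sees it. \citet{deng2023} showed that once this cost is subtracted from the welfare, the VCG auction has no positive guarantee. Their main result restores a guarantee by inflating the costs with multipliers computed from the values and costs of the instance. One multiplier per auction gives $1/2$ of the optimum, and one multiplier per bidder gives $1/4$.

\paragraph{Challenges in the Analysis}
The first bound holds auction by auction. The second does not, because a bidder's multiplier is right only on average. The original proof selects a set of core auctions for each bidder and shows that they carry half of the optimum. It then classifies bidders as aggressive or conservative, builds two aggregate quantities from these classes and sets, and bounds each by the welfare. A final case analysis compares the two quantities with the optimum.

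\paragraph{Our Results}
We prove the $1/4$ bound, for the same mechanism and multipliers, without any of these constructions (Section~\ref{sec:bidder}). We sum one inequality, and then ask only whether a bidder receives more or less total value than in the optimal allocation. The same inequality leads to the exact price of anarchy of the mechanism, which is $1/3$ (Section~\ref{sec:tight}). For completeness we include the $1/2$ bound (Section~\ref{sec:auction}). As in the original model, bids are uniform with multipliers at least $1$. The guarantees hold at every such profile that meets the ROI constraints.

\subsection{Related Work}

The model, both mechanisms, and the bounds $1/2$ and $1/4$ are due to \citet[Theorems 3 and 4]{deng2023}. We know of no other proof of the $1/4$ bound and of no earlier improvement. Our proof of the $1/2$ bound is theirs in condensed form, and one case in our proof of the $1/3$ bound follows their treatment of aggressive bidders. See \citet{survey2024} for a survey of the area.

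Our tools are standard. Adding a value bound and a payment bound on the welfare goes back to \citet{aggarwal2019}, and is also the last step in \citet{deng2023}. The view of a uniform bidder as a quasilinear bidder with rescaled values appears, for example, in \citet{babaioff2021}. Bounding utility plus the prices of the optimal bundle is the argument behind the first welfare theorem and behind smooth mechanisms~\citep{syrgkanis2013}. \citet{colini2025} develop smoothness for autobidders in first-price auctions, with a welfare objective that has no cost term. What we add is the comparison of total values, which lets these tools handle user costs.

\section{Preliminaries}

\paragraph{Auctions and user costs.}
There are finitely many bidders $i$ and auctions $j$, with values $v_{i,j} \ge 0$ and user costs $c_{i,j} \ge 0$. Given bids $b_{i,j}$, each auction selects at most one winner $i$, who pays $p_{i,j}$. Losers pay nothing. Let $X_i$ be the set of auctions that $i$ wins. For a set $S$ of auctions, write $v_i(S) = \sum_{j \in S} v_{i,j}$, and likewise for other quantities. The welfare is
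\[
    W = \sum_i W_i, \qquad \text{where } W_i = v_i(X_i) - c_i(X_i).
\]
If $\max_i (v_{i,j} - c_{i,j}) \ge 0$, fix a maximizer $\rw(j)$, the {\em rightful winner} of $j$. Other auctions have no rightful winner. With $S_i = \{j \mid \rw(j) = i\}$, the optimal welfare is
\[
    \opt = \sum_i \opt_i, \qquad \text{where } \opt_i = v_i(S_i) - c_i(S_i).
\]

\paragraph{Uniform bidding and the price of anarchy.}
Each bidder $i$ chooses a real number $\theta_i \ge 1$ and bids $b_{i,j} = \theta_i v_{i,j}$. A profile is {\em feasible} if every bidder meets the ROI constraint
\[
    u_i := v_i(X_i) - p_i(X_i) \ge 0.
\]
A feasible profile is an {\em equilibrium} if no bidder $i$ can increase $v_i(X_i)$ by changing $\theta_i$ while keeping $u_i \ge 0$. The price of anarchy (PoA) is the infimum of $W / \opt$ over all instances with $\opt > 0$ and all their equilibria.

\paragraph{Profit.}
The {\em profit} of auction $j$ is $\pi_j = p_{i,j} - c_{i,j}$ if $i$ wins it, and $\pi_j = 0$ if it is unsold. Thus $W_i = u_i + \pi(X_i)$. In every mechanism below, a winner pays at least the user cost. So at a feasible profile, $\pi_j$, $u_i$, and $W_i$ are all nonnegative. Since the sets $S_i$ are disjoint,
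\begin{equation}
\label{eq:account}
    \sum_i \bigl(u_i + \pi(S_i)\bigr) \le \sum_i u_i + \sum_j \pi_j = W.
\end{equation}

\section{Handling User Costs through Totals}

With user costs, a bidder who overbids can win auctions of negative welfare. One therefore cannot bound the welfare from below by keeping the auctions won by their rightful winners and dropping the rest. This is why the original proof treats separately the bidders whose bids are too low to win such auctions.

We avoid the issue by never splitting $W_i$ into auctions. The bidder-dependent mechanism charges at least a fixed markup on cost, so the ROI constraint turns a fixed fraction of a bidder's {\em total} value into welfare, wherever that value was won. This settles bidders who receive much value. A bidder who receives little value either has slack in the ROI constraint or faces high prices on $S_i$, and \eqref{eq:account} charges both to the welfare.

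\section{The Mechanisms}

Both mechanisms are those of \citet{deng2023}. Ties are broken arbitrarily.

\subsection{Auction-Dependent Cost Multipliers}
\label{sec:auction}

\paragraph{The mechanism.}
An auction without a rightful winner is not sold. Otherwise let $k = \rw(j)$, and give each bidder the reserve $r_{i,j} = (1 + \alpha_j) c_{i,j}$, where $\alpha_j = (v_{k,j} - c_{k,j}) / (2 c_{k,j})$. If $c_{k,j} = 0$, the reserve is instead $v_{k,j}/2$ for bidders with zero cost and $\infty$ for the others. Bidder $i$ has score $b_{i,j} - r_{i,j}$, and the highest score wins if it is nonnegative. The winner pays their own reserve plus the highest nonnegative score of another bidder, if there is one.

\paragraph{Analysis of the mechanism.}
Here the profit alone is enough.

\begin{theorem}[\citealp{deng2023}]
With auction-dependent cost multipliers, every feasible profile has $W \ge \opt/2$. In particular, the PoA is at least $1/2$.
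\end{theorem}
\begin{proof}
Let $k = \rw(j)$ and $h = (v_{k,j} - c_{k,j})/2 \ge 0$, so that $r_{k,j} = c_{k,j} + h = v_{k,j} - h$. The score of $k$ is at least $h$, so $j$ is sold. If $k$ wins, then $\pi_j \ge r_{k,j} - c_{k,j} = h$. Any other winner pays at least their cost plus the score of $k$, so again $\pi_j \ge h$. Sum over $j$ and apply \eqref{eq:account}.
\end{proof}

\subsection{Bidder-Dependent Cost Multipliers}
\label{sec:bidder}

\paragraph{The mechanism.}
For each bidder $i$, choose $\alpha_i \ge 0$ with
\begin{equation}
\label{eq:alpha}
    v_i(S_i) = (1 + 2\alpha_i)\, c_i(S_i), \qquad \text{that is,} \qquad \alpha_i\, c_i(S_i) = \tfrac12 \opt_i.
\end{equation}
Bidder $i$ is {\em eligible} in auction $j$ if $b_{i,j} \ge (1 + \alpha_i) c_{i,j}$. The eligible bidder $i$ with the highest score $b_{i,j} - c_{i,j}$ wins and pays
\[
    p_{i,j} = c_{i,j} + \max\{\alpha_i c_{i,j},\ s\},
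\]
where $s$ is the highest score of another eligible bidder, or $0$ if there is none. Note that $p_{i,j} \le b_{i,j}$. If nobody is eligible, the auction is unsold.

Equation~\eqref{eq:alpha} has a finite solution unless $c_i(S_i) = 0 < v_i(S_i)$, a case the original definition leaves open. There we take the limiting value $\alpha_i = \infty$, with $\infty \cdot 0 = 0$. Such a bidder is eligible only where their cost is zero, so $W_i = v_i(X_i)$ and $\opt_i = v_i(S_i)$. In all cases, $\alpha_i c_i(S_i) \le \frac12 \opt_i$.

\paragraph{Analysis of the mechanism.}
We now come to the main theorem.

\begin{theorem}[\citealp{deng2023}]
\label{thm:quarter}
With bidder-dependent cost multipliers, every feasible profile has $W \ge \opt/4$. In particular, the PoA is at least $1/4$.
\end{theorem}

The proof rests on one inequality.

\begin{lemma}
\label{lem:key}
At a feasible profile, every bidder $i$ satisfies
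\[
    u_i + \pi(S_i) \ge \tfrac12 \opt_i + (\theta_i - 1)\bigl(v_i(S_i) - v_i(X_i)\bigr).
\]
\end{lemma}
\begin{proof}
Let $g_j = b_{i,j} - p_{i,j} \ge 0$ if $i$ wins $j$, and $g_j = 0$ otherwise. In every auction $j$,
\begin{equation}
\label{eq:point}
    g_j + \pi_j \ge b_{i,j} - (1 + \alpha_i) c_{i,j}.
\end{equation}
Indeed, if $i$ is ineligible, the right side is negative. If $i$ is eligible, the left side is at least $b_{i,j} - c_{i,j}$: with equality when $i$ wins, and by the payment rule when $i$ loses. Summing \eqref{eq:point} over $S_i$ and using $g(S_i) \le g(X_i)$, we get
\begin{align*}
    u_i + (\theta_i - 1) v_i(X_i) + \pi(S_i) & = g(X_i) + \pi(S_i) \\
    & \ge \theta_i v_i(S_i) - (1 + \alpha_i) c_i(S_i) \\
    & \ge (\theta_i - 1) v_i(S_i) + \tfrac12 \opt_i. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Fix a bidder $i$. If $v_i(X_i) \le v_i(S_i)$, then Lemma~\ref{lem:key} gives $u_i + \pi(S_i) \ge \frac12 \opt_i$.

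If $v_i(X_i) > v_i(S_i)$, then $W_i \ge \frac12 \opt_i$. This is immediate for $\alpha_i = \infty$. For finite $\alpha_i$, the payment rule and the ROI constraint give $(1 + \alpha_i) c_i(X_i) \le p_i(X_i) \le v_i(X_i)$, so
\begin{equation}
\label{eq:markup}
    W_i \ge \frac{\alpha_i}{1 + \alpha_i}\, v_i(X_i) \ge \frac{\alpha_i}{1 + 2\alpha_i}\, v_i(S_i) = \tfrac12 \opt_i.
\end{equation}

In both cases, $\frac12 \opt_i \le W_i + u_i + \pi(S_i)$. Summing over $i$ and applying \eqref{eq:account} gives $\frac12 \opt \le 2W$.
\end{proof}

The proof uses the auction rules only through \eqref{eq:point} and the bounds $(1 + \alpha_i) c_{i,j} \le p_{i,j} \le b_{i,j}$ for a winner. These also hold if eligible bidders are ranked by $b_{i,j} - (1 + \alpha_i) c_{i,j}$ and the winner pays the threshold bid. So the $1/4$ guarantee does not require different quantities for screening and for ranking.

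\subsection{A Tight Bound for Bidder-Dependent Cost Multipliers}
\label{sec:tight}

Lemma~\ref{lem:key} is still informative when $v_i(X_i) > v_i(S_i)$, and using it there gives the exact ratio.

\begin{theorem}
The mechanism defined at the start of Section~\ref{sec:bidder} has $W \ge \opt/3$ at every feasible profile, and its PoA is exactly $1/3$.
\end{theorem}
\begin{proof}
For the lower bound, by \eqref{eq:account} it suffices to show that every bidder $i$ satisfies
\begin{equation}
\label{eq:third}
    u_i + \pi(S_i) \ge \tfrac12 (\opt_i - W_i).
\end{equation}
This is trivial if $W_i \ge \opt_i$, and follows from Lemma~\ref{lem:key} if $v_i(X_i) \le v_i(S_i)$. So assume $W_i < \opt_i$ and $v_i(X_i) > v_i(S_i)$, which together force $\alpha_i$ to be finite.
\begin{itemize}
    \item Suppose $\theta_i \ge 1 + \alpha_i$. In each $j \in S_i$ we have $v_{i,j} \ge c_{i,j}$, so $i$ is eligible with score at least $\alpha_i c_{i,j}$. Whether $i$ wins or loses, the payment rule gives $\pi_j \ge \alpha_i c_{i,j}$. Hence $\pi(S_i) \ge \frac12 \opt_i$ by \eqref{eq:alpha}, which implies \eqref{eq:third}.
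    \item Suppose $\theta_i < 1 + \alpha_i$. By the first inequality of \eqref{eq:markup} and by \eqref{eq:alpha},
    \begin{align*}
        (\theta_i - 1)\bigl(v_i(X_i) - v_i(S_i)\bigr) & \le \alpha_i v_i(X_i) - \alpha_i v_i(S_i) \\
        & \le (1 + \alpha_i) W_i - (\tfrac12 + \alpha_i) \opt_i \le \tfrac12 W_i.
    \end{align*}
    Now Lemma~\ref{lem:key} gives \eqref{eq:third}.
\end{itemize}

For the upper bound, take $\delta \in (0, 1/2)$ and the following pairs $(v_{i,j}, c_{i,j})$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Auction $1$ & Auction $2$ & Auction $3$ & Auction $4$ \\
\hline
Bidder $1$ & $(1, 0)$ & $(1/2, 1/2)$ & $(1 + \delta, 1)$ & $(0, 1)$ \\
\hline
Bidder $2$ & $(0, 1)$ & $(0, 1)$ & $(1, 0)$ & $(2 - \delta, 1)$ \\
\hline
\end{tabular}
\end{center}
Here $S_1 = \{1, 2\}$, $S_2 = \{3, 4\}$, $\alpha_1 = 1$, $\alpha_2 = 1 - \delta/2$, and $\opt = 3 - \delta$. Let $\theta_1 = 2 - \delta$ and $\theta_2 = 1$. Nobody is eligible in auctions $2$ and $4$, and bidder $1$ wins auction $1$ for free. In auction $3$ both bidders are eligible, with scores $1 + \delta - \delta^2$ and $1$, so bidder $1$ wins and pays $2$. Bidder $1$ receives value $2 + \delta$ in total, so the profile is feasible, and $W = 1 + \delta$.

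No deviation helps, even to nonuniform bids. To receive more value, bidder $1$ must win all of auctions $1$, $2$, and $3$, whose prices are $0$, $1$, and $2$. The value would then be $5/2 + \delta < 3$, violating the ROI constraint. For bidder $2$, the four prices are
\[
    3 - \delta, \qquad 2 - \delta/2, \qquad 1 + \delta - \delta^2, \qquad 2 - \delta/2.
\]
Each exceeds the corresponding value, so winning anything violates the ROI constraint. The profile is therefore an equilibrium, and $W / \opt = (1 + \delta)/(3 - \delta)$ tends to $1/3$ as $\delta \to 0$.
\end{proof}

\section{Conclusion}

Under uniform bidding, the guarantee for bidder-dependent cost multipliers follows from one per-auction inequality and a comparison of total values, and its exact constant is $1/3$. Our matching example concerns the mechanism with the multipliers in \eqref{eq:alpha}. It leaves open whether another choice of bidder-dependent multipliers can match the $1/2$ guaranteed by auction-dependent ones.

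\end{document}
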